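\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\LL}{\mathscr{L}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\cp}{cap}
\DeclareMathOperator{\dv}{div}

\title{A Capacity Criterion for ISS of Higher Dimensional Parabolic PDEs
with Variable Coefficients and Monotone Damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives necessary and sufficient conditions for input-to-state stability (ISS) and for exponential ISS, uniformly in the initial time, of semilinear parabolic equations with bounded in-domain and Robin boundary disturbances on bounded Lipschitz domains. The diffusion is uniformly elliptic, and both diffusion and drift are bounded measurable functions of space and time. The in-domain and boundary damping terms are nondecreasing in the state and vanish at zero, but they may be localized, intermittent, or unbounded as time grows. The conditions involve only a parabolic capacity of the damping, so that stability depends neither on the diffusion nor on the drift. We also determine the optimal nonlinear gains in the spatial sup-norm, up to constant factors in their arguments and values. With a Dirichlet condition on a boundary part of positive measure, the system is always exponentially ISS. Two examples illustrate the results.
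\end{abstract}

\section{Introduction}

Input-to-state stability (ISS) has become a standard way of measuring the robustness of systems governed by partial differential equations (PDEs); see the survey \cite{MP}. For parabolic equations with boundary disturbances, the available tools include:
\begin{enumerate}[(i)]
\item semigroups and admissibility, which give exact criteria for linear time-invariant systems and extend to some semilinear ones \cite{JNPS,Sch};
\item monotonicity, which reduces ISS to the case of constant inputs \cite{MKK};
\item maximum principles, in one \cite{KK} or several \cite{ZZ} space dimensions;
\item De Giorgi iteration, which gives ISS in the spatial sup-norm \cite{ZZD};
\item approximate or generalized Lyapunov functionals \cite{ZZa,ZZt}.
\end{enumerate}

Our starting point is the main theorem of Zheng and Zhu \cite{ZZ}. It concerns the equation $u_t-\dv(a\nabla u)+\bm b\cdot\nabla u+cu+h(x,t,u)=f$ on a ball, with $C^2$ coefficients depending on $(x,t)$, strictly increasing nonlinearities, and nonlinear Robin, Neumann or Dirichlet conditions. It asserts exponential ISS (EISS) in $L^2$ provided that, among other conditions,
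\begin{equation}\label{old}
c\ge\underline c>0,\qquad \overline b\,(1+2C_{\rm Trace}^2)<2\underline c,\qquad \overline b\,C_{\rm Trace}^2<\inf a,
\end{equation}
where $\overline b$ bounds $|\bm b|+|\dv\bm b|$ and $C_{\rm Trace}$ is the trace constant. Later work reaches other norms and domains. In \cite[Theorem 2.2]{ZZD}, EISS in the sup-norm is proved for a time-independent linear part and linear boundary conditions. In \cite[Section 3]{ZZt}, ISS in $L^q$, $2\le q\le\infty$, is proved for smooth time-dependent coefficients and mixed nonlinear boundary conditions. These two results have no drift, and they keep the assumption $\underline c>0$. All three give sufficient conditions only.

The aim of this paper is to decide exactly which systems with monotone damping are ISS or EISS, and to find their gains. We allow every bounded Lipschitz domain, every bounded uniformly elliptic diffusion matrix and every bounded drift. All coefficients are merely measurable in $(x,t)$, so there are in general no eigenfunctions, and no steady states under constant inputs. Theorem~\ref{main} replaces \eqref{old} by a necessary and sufficient condition on the damping alone. Theorem~\ref{gain} gives matching upper and lower bounds for the sup-norm gains. To our knowledge, neither was available for this class. Destabilizing reaction terms are not covered, and our constants are not explicit.

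The proof has three steps. First, we show that the potential energy of a nonnegative source is essentially independent of the diffusion and the drift. Second, we deduce a two-sided maximum estimate for linear equations, in terms of the longest space-time cylinder in which the damping has small capacity. Third, we compare the nonlinear equation at each level $s$ with the linear equation whose damping is the slope of the secant through $0$ and $s$.

Several ideas come from other fields. Sets of negligible capacity were introduced into spectral theory by Molchanov \cite{Mol}. Our linear estimate is a time-dependent, non-symmetric counterpart of the eigenvalue bounds of Maz'ya and Shubin \cite{MS}, and our capacity is a parabolic analogue of the scattering length used by Taylor \cite{Tay}. The fact that the capacities of sets defined by different parabolic operators are comparable is classical; see Pierre \cite{Pie}. Conditions on sliding time windows are familiar from persistent excitation \cite{MN} and intermittent damping \cite{HST}. The use of constant inputs as worst cases follows \cite{MKK}.

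Section~\ref{S2} states the problem and the results. Section~\ref{S3} contains the maximum estimates, from which Section~\ref{S4} derives the theorems. Examples and conclusions are given in Sections~\ref{S5} and~\ref{S6}. The appendix supplies the Gaussian bounds that we use.

\medskip\noindent\emph{\textbf{Notations:}} $\Omega\subset\R^n$, $n\ge1$, is a bounded connected open set with Lipschitz boundary, outer normal $\bm\nu$ and diameter $D$. The norm of $L^q(\Omega)$ is $\|\cdot\|_q$. The measure $\omega$ on $\Ob$ equals $\mathrm{d}x$ in $\Omega$ and the surface measure $\mathrm{d}S$ on $\partial\Omega$. The index $0$ refers to the domain and the index $1$ to the boundary:
\[
S_0=\Ob,\quad e_0=\one_\Omega,\quad \ell_0(T)=T;\qquad
S_1=\partial\Omega,\quad e_1=\one_{\partial\Omega},\quad \ell_1(T)=T+\sqrt T .
\]
We put $v(T)=\min\{T,1\}^{n/2}$. The classes $\mathcal K,\mathcal K_\infty,\mathcal{KL}$ have their usual meaning \cite{MP}. In estimates, $c$ and $C$ are positive constants that depend only on $\Omega$, on the bounds in \eqref{coef}, and on the number $\delta$ of Definition~\ref{neg}. We write $X\asymp Y$ for $cY\le X\le CY$.

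\section{Problem Setting and Main Results}\label{S2}

For an initial time $t_0\ge0$, we consider
\begin{subequations}\label{sys}
\begin{align}
u_t-\dv(A\nabla u)+\bm b\cdot\nabla u+h(x,t,u)&=f &&\text{in }\Omega\times(t_0,\infty),\\
A\nabla u\cdot\bm\nu+\psi(x,t,u)&=d &&\text{on }\partial\Omega\times(t_0,\infty),\label{bc}\\
u(\cdot,t_0)&=\phi &&\text{in }\Omega .
\end{align}
\end{subequations}
A linear reaction term is included in $h$, and $\psi=0$ gives the Neumann condition. Let $g=h$ and $F=f$ for $x\in\Omega$, and let $g=\psi$ and $F=d$ for $x\in\partial\Omega$. We assume throughout that $A$, $\bm b$, $g$ are Borel functions and that, for all $x$, all $t\ge0$ and all $\xi\in\R^n$,
\begin{subequations}\label{ass}
\begin{align}
&A(x,t)\xi\cdot\xi\ge\underline a|\xi|^2,\qquad |A(x,t)|\le\overline a,\qquad |\bm b(x,t)|\le\overline b,\label{coef}\\
&s\mapsto g(x,t,s)\text{ is continuous and nondecreasing},\qquad g(x,t,0)=0,\\
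&g\text{ is bounded on bounded subsets of }\Ob\times[0,\infty)\times\R ,
\end{align}
\end{subequations}
with constants $\underline a>0$ and $\overline a,\overline b<\infty$. The data are $\phi\in L^\infty(\Omega)$ and a measurable $F$ that is bounded on bounded time intervals.

A \emph{solution} is a function $u$ which, on each bounded time interval, is bounded, belongs to $L^2_tH^1_x\cap C_tL^2_x$, and satisfies
\begin{equation}\label{weak}
\frac{\mathrm d}{\mathrm dt}\int_\Omega u\zeta\dd x+\int_\Omega(A\nabla u\cdot\nabla\zeta+\zeta\,\bm b\cdot\nabla u)\dd x+\int_{\Ob}g(\cdot,t,u)\zeta\dd\omega=\int_{\Ob}F\zeta\dd\omega
\end{equation}
in the sense of distributions in $t$, for all $\zeta\in H^1(\Omega)$. We abbreviate \eqref{weak} as $\LL u+g(u)=F$. There is exactly one solution with $u(t_0)=\phi$; see Section~\ref{S31}.

We also consider the \emph{mixed problem}, in which \eqref{bc} is replaced by $u=d$ on a Borel set $\Gamma\subset\partial\Omega$. In that case \eqref{weak} is required only for $\zeta$ vanishing on $\Gamma$. The choice $\Gamma=\partial\Omega$ is the Dirichlet problem.

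\begin{definition}
Let $1\le q\le\infty$, $r_0=\|f\|_{L^\infty(\Omega\times(t_0,t))}$ and $r_1=\|d\|_{L^\infty(\partial\Omega\times(t_0,t))}$. The system is \emph{ISS in $L^q$} if there are $\beta\in\mathcal{KL}$ and $\gamma_0,\gamma_1\in\mathcal K$ such that all solutions satisfy
\begin{equation}\label{iss}
\|u(t)\|_q\le\beta(\|\phi\|_q,t-t_0)+\gamma_0(r_0)+\gamma_1(r_1),\qquad t\ge t_0\ge0 .
\end{equation}
It is \emph{EISS in $L^q$} if one can take $\beta(z,t)=Mze^{-\lambda t}$ with $M,\lambda>0$.
\end{definition}

We now define the capacity. A \emph{weight} is a nonnegative Borel function on $\Ob\times[0,\infty)$ that is bounded on bounded sets. Let $K(x,t)=1+t^{-n/2}e^{-|x|^2/t}$ for $t>0$. The mass and the energy of a weight $\sigma$ with bounded support are
\begin{align*}
\M(\sigma)&=\iint\sigma\dd\omega\dd t,\\
\E(\sigma)&=\iint_{\tau<t}\iint K(x-y,t-\tau)\,\sigma(x,t)\sigma(y,\tau)\dd\omega(x)\dd\omega(y)\dd\tau\dd t .
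\end{align*}
The \emph{capacity} of a weight $V$ in a bounded Borel set $E$ is
\[
\cp(V;E)=\sup\{\M(\sigma)-\E(\sigma):\ 0\le\sigma\le V\one_E\}.
\]
For $s\neq0$, let $V_s=g(\cdot,\cdot,s)/s$. With $Z_j=\Ob\times(j,j+1)$ and integers $j,k\ge0$, $N\ge1$, set
\[
\CC_j(s)=|s|\cp(V_s;Z_j),\qquad
\Sigma_N(s)=\inf_{k}\sum_{j=k}^{k+N-1}\CC_j(s),\qquad
\mu(s)=\sup_{N}\frac{\Sigma_N(s)}N .
\]
Since $\Sigma_N$ is superadditive in $N$, the last supremum is also the limit as $N\to\infty$. Thus $\mu(s)$ is the worst long-time average of the effective damping at level $s$. None of these quantities involves $A$ or $\bm b$.

\begin{theorem}\label{main}
Assume \eqref{ass} and let $1\le q\le\infty$.
\begin{enumerate}[(i)]
\item System \eqref{sys} is ISS in $L^q$ if and only if
\begin{equation}\label{crit}
\mu(s)>0\ \text{ for all }s\ne0,\qquad\text{and}\qquad \mu(s)\to\infty\ \text{ as }|s|\to\infty .
\end{equation}
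This condition is necessary even if \eqref{iss} is required only for $t_0=0$.
\item System \eqref{sys} is EISS in $L^q$ if and only if
\begin{equation}\label{ecrit}
\inf_{s\ne0}\Sigma_N(s)/|s|>0\quad\text{for some }N .
\end{equation}
In this case $\gamma_0$ and $\gamma_1$ can be taken linear.
\item If $\Gamma$ has positive surface measure, then the mixed problem is EISS in $L^q$ with linear gains.
\end{enumerate}
\end{theorem}

When the damping is bounded uniformly in time, the capacity can be replaced by an integral.

\begin{corollary}\label{cor}
Assume \eqref{ass} and $\sup_{x,t}|g(x,t,s)|<\infty$ for every $s$. Then \eqref{sys} is ISS in $L^q$ if and only if \eqref{crit} holds with $\mu$ replaced by
\[
\overline\mu(s)=\sup_N\inf_k\frac1N\int_k^{k+N}\Big(\int_\Omega|h(x,t,s)|\dd x+\int_{\partial\Omega}|\psi(x,t,s)|\dd S\Big)\dd t .
\]
\end{corollary}

To describe the gains we need all scales, and not only the unit scale.

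\begin{definition}\label{neg}
The \emph{cylinder} with centre $x_0\in\Ob$, starting time $t_0\ge0$ and duration $T>0$ is
$Q=\{x\in\Ob:|x-x_0|^2<T\}\times(t_0,t_0+T)$.
Given $\delta>0$, it is \emph{negligible} for a weight $V$ if $\cp(V;Q)\le\delta v(T)$. For $i=0,1$, let $T_i(V)\in(0,\infty]$ be the supremum of the durations of negligible cylinders centred in $S_i$. With $\sup\emptyset=0$, put
\[
\chi_i(r)=\sup\big\{|s|:\ s\ne0,\ |s|\le r\,\ell_i(T_i(V_s))\big\}.
\]
\end{definition}

\begin{theorem}\label{gain}
There is $\delta_0>0$, depending only on $\Omega$, with the following property. Let $0<\delta\le\delta_0$, and assume \eqref{ass} and \eqref{crit}. Then $\chi_0,\chi_1$ are finite, nondecreasing, and tend to $0$ at $0$. Moreover:
\begin{enumerate}[(i)]
\item there is $\beta\in\mathcal{KL}$ such that all solutions of \eqref{sys} satisfy
\begin{equation}\label{est}
\|u(t)\|_\infty\le2\max\big\{\beta(\|\phi\|_\infty,t-t_0),\ \chi_0(Cr_0),\ \chi_1(Cr_1)\big\};
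\end{equation}
\item whenever \eqref{iss} holds for \eqref{sys} with $q=\infty$, one has $\gamma_i(r)\ge\chi_i(r/C)$ for all $r>0$ and $i=0,1$.
\end{enumerate}
The constant $C$ does not depend on $h$ or $\psi$.
\end{theorem}

\begin{remark}
\begin{enumerate}[(i)]
\item By Theorem~\ref{main}, system \eqref{sys} is ISS (or EISS) if and only if the system with $A=I$, $\bm b=0$ and the same damping is.
\item The systems of \cite{ZZ} are special cases, with $A=aI$. The Robin condition used there takes the form \eqref{bc} after multiplication by $a$. The conditions $\psi(\partial u/\partial\bm\nu)=d$ and $\psi(u)=d$ are Neumann and Dirichlet conditions with data $a\psi^{-1}(d)$ and $\psi^{-1}(d)$. Since $V_s\ge\underline c\,e_0$, condition \eqref{ecrit} holds by \eqref{bounded} below. So the EISS property in \cite{ZZ} needs neither of the smallness conditions in \eqref{old}, nor bounds on $\nabla a$ and $\dv\bm b$. The decay rate also improves; see Remark~\ref{rate}.
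\end{enumerate}
\end{remark}

\section{Maximum Estimates for Parabolic PDEs}\label{S3}

\subsection{Weak maximum principle and potentials}\label{S31}

\begin{lemma}\label{comp}
Let $\Gamma\subset\partial\Omega$ be a Borel set, possibly empty. Suppose that $\LL u_k+g(u_k)=F_k$, $k=1,2$, for test functions vanishing on $\Gamma$. If $F_1\le F_2$ off $\Gamma$, and $u_1\le u_2$ on $\Gamma$ and at $t=t_0$, then $u_1\le u_2$.
\end{lemma}

\begin{proof}
Test the difference of the equations with $w=(u_1-u_2)_+$, using Steklov averages in time. As $g$ is nondecreasing, we get
$\frac12\frac{\mathrm d}{\mathrm dt}\|w\|_2^2+\underline a\|\nabla w\|_2^2\le\overline b\|\nabla w\|_2\|w\|_2$.
The inequalities of Young and Gronwall give $w=0$.
\end{proof}

By Theorem~\ref{gauss} in the appendix, the solution of $\LL u=\sigma$, $u(t_0)=\phi$, is $P_{t_0}\phi+G_{t_0}\sigma$, where
\[
P_{t_0}\phi(x,t)=\int_\Omega p(x,t;y,t_0)\phi(y)\dd y,\qquad
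G_{t_0}\sigma(x,t)=\int_{t_0}^t\!\int_{\Ob}p(x,t;y,\tau)\sigma(y,\tau)\dd\omega(y)\dd\tau .
\]
With $\theta=t-\tau>0$, the kernel satisfies
\begin{equation}\label{G}
\frac{c}{v(\theta)}e^{-C|x-y|^2/\theta}\le p(x,t;y,\tau)\le\frac{C}{v(\theta)}e^{-c|x-y|^2/\theta},\qquad x,y\in\Ob .
\end{equation}
Constants solve $\LL u=0$, so $\int_\Omega p\dd y=1$. Since $\Omega$ is Lipschitz, \eqref{G} gives $\int_{\partial\Omega}p\dd S(y)\le C(1+\theta^{-1/2})$, and
\begin{equation}\label{int}
c\le\int_\Omega p\dd x\le C,\qquad G_{t_0}e_i\le C\ell_i(T)\quad\text{for }t\le t_0+2T .
\end{equation}

Lemma~\ref{comp} gives uniqueness for \eqref{sys}, together with the bound $|u|\le P_{t_0}|\phi|+G_{t_0}|F|$. For existence on a bounded time interval, truncate $g$ in $s$ beyond this bound and apply the theory of monotone operators \cite[Chapter 2]{Lio}. The same comparison shows that the truncation is inactive. The formula $u=P_{t_0}\phi+G_{t_0}(F-g(u))$ shows that $u$ is continuous on $\Ob\times(t_0,\infty)$, and up to $t_0$ if $\phi$ is constant. Finally, by \eqref{G}, \eqref{int} and the Schur test,
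\begin{equation}\label{short}
\begin{aligned}
\|u(t)\|_q&\le C(\|\phi\|_q+r_0+r_1)&&\text{for }t\le t_0+1,\\
\|u(t)\|_\infty&\le C(\|\phi\|_q+r_0+r_1)&&\text{for }t=t_0+1 .
\end{aligned}
\end{equation}

We record some elementary properties of the capacity. Clearly $0\le\cp(V;E)\le\M(V\one_E)$, and the capacity is monotone in $V$ and $E$. It is subadditive in $E$, because $\E(\sigma_1+\sigma_2)\ge\E(\sigma_1)+\E(\sigma_2)$. For $\kappa\ge1$, the competitor $\sigma/(2\kappa)$ shows that
\begin{equation}\label{test}
0\le\sigma\le V\one_E,\quad \E(\sigma)\le\kappa\M(\sigma)\quad\Longrightarrow\quad\cp(V;E)\ge\M(\sigma)/(4\kappa).
\end{equation}
Since $\int K(x-y,\theta)\dd\omega(y)\le C(1+\theta^{-1/2})$, every weight $\sigma$ vanishing outside $Z_j$ satisfies
\begin{equation}\label{bounded}
\E(\sigma)\le C(\sup\sigma)\M(\sigma),\qquad\text{and hence}\qquad \cp(\sigma;Z_j)\ge\frac{c\,\M(\sigma)}{1+\sup\sigma}.
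\end{equation}

The two Gaussians in \eqref{G} are not pointwise comparable. The next lemma rests on the fact that their energies are.

\begin{lemma}\label{energy}
Every weight $\sigma$ with bounded support satisfies
\[
\M(\sigma G_0\sigma)\le C\E(\sigma),\qquad \E(\sigma)\le C\M(\sigma G_0\sigma)+\M(\sigma)^2 .
\]
\end{lemma}

\begin{proof}
For $\kappa>0$, let $I_\kappa$ be defined like $\E(\sigma)$, with $K$ replaced by
$H_\kappa(x,t)=e^{-t}(4\pi\kappa t)^{-n/2}e^{-|x|^2/(4\kappa t)}$.
Let $\widehat\sigma(\xi,\eta)$ be the Fourier transform of the finite measure $\sigma\dd\omega\dd t$. Take the Fourier transform in $x$, symmetrize in $(t,\tau)$, and then transform $e^{-\lambda|t-\tau|}$ in time. This gives
\[
I_\kappa=(2\pi)^{-n-1}\iint\frac{\lambda}{\lambda^2+\eta^2}\,|\widehat\sigma(\xi,\eta)|^2\dd\xi\dd\eta,\qquad\lambda=1+\kappa|\xi|^2 .
\]
Fubini's theorem applies by the Cauchy--Schwarz inequality in $\xi$, since $\sigma$ is bounded and $\sup_x\int H_\kappa(x-y,\theta)\dd\omega(y)$ is integrable in $\theta$. Changing $\kappa$ to $\kappa'$ changes the multiplier by a factor of at most $\max\{\kappa/\kappa',\kappa'/\kappa\}$. So any two of the numbers $I_\kappa$ are comparable, with this factor.

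By \eqref{G}, there are $\kappa_1,\kappa_2>0$ with $cH_{\kappa_1}\le p\le C(1+H_{\kappa_2})$. Also $1+cH_{1/4}\le K\le2+CH_{1/4}$. The constant kernel $1$ has energy $\M(\sigma)^2/2$, and the kernel $p$ has energy $\M(\sigma G_0\sigma)$. Both claims follow.
\end{proof}

\subsection{Two-sided maximum estimate for linear damping}

\begin{lemma}\label{absorb}
Let $V$ be a weight, and let $Q$ be the cylinder with centre $x_0$, starting time $t_0$ and duration $T$. If $\LL w+Vw=0$ and $w(t_0)=1$, then
\[
0\le w(x_0,t_0+2T)\le1-c\,\cp(V;Q)/v(T).
\]
In particular, $\cp(V;Q)\le Cv(T)$.
\end{lemma}

\begin{proof}
Let $0\le\sigma\le V\one_Q$, and let $w_\sigma$ solve the same problem with $\sigma$ in place of $V$. By Lemma~\ref{comp}, $0\le w\le w_\sigma\le1$. Moreover, $1-w_\sigma=G_{t_0}(\sigma w_\sigma)\le G_0\sigma$. By \eqref{G}, $p(x_0,t_0+2T;\cdot,\cdot)\ge c/v(T)$ on $Q$. Lemma~\ref{energy} then gives, for some $C_1\ge1$,
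\[
1-w(x_0,t_0+2T)\ge\frac c{v(T)}\M(\sigma w_\sigma)\ge\frac c{v(T)}\big(\M(\sigma)-C_1\E(\sigma)\big).
\]
Replace $\sigma$ by $\sigma/C_1$ and take the supremum over $\sigma$.
\end{proof}

For a weight $V$ and $i=0,1$, let $y_i\ge0$ solve $\LL y_i+Vy_i=e_i$ with $y_i(0)=0$. Put
\[
Y_i(V)=\sup_{\Ob\times[0,\infty)}y_i\in(0,\infty].
\]

\begin{proposition}\label{linear}
There is $\delta_0\in(0,1/32)$, depending only on $\Omega$, such that for $0<\delta\le\delta_0$, every weight $V$ and $i=0,1$,
\begin{equation}\label{two}
C_0^{-1}\ell_i(T_i(V))\le Y_i(V)\le C_0\,\ell_i(T_i(V)).
\end{equation}
Here $C_0$ depends only on $\Omega,\underline a,\overline a,\overline b$ and $\delta$.
\end{proposition}

\begin{proof}
Write $y=y_i$ and $Y=Y_i(V)$. In Steps 1 and 2, the constants $c,C$ do not depend on $\delta$.

\emph{Step 1: the upper bound, for every $\delta>0$.} Let $T>T_i(V)$ and $t>0$, and let $M$ be the maximum of $y$ on $\Ob\times[0,t]$. It is attained at a point $(x_0,t_1)$ with $x_0\in S_i$. For $i=1$ this follows from Lemma~\ref{comp} with $\Gamma=\partial\Omega$, by comparing $y$ with the constant $\max_{\partial\Omega\times[0,t]}y$.

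If $t_1\le2T$, then $M\le C\ell_i(T)$ by \eqref{int}, since $y\le G_0e_i$. Otherwise, put $t_0=t_1-2T$ and take $w$ and $Q$ as in Lemma~\ref{absorb}. By comparison, $y\le Mw+G_{t_0}e_i$ after time $t_0$. As $Q$ is not negligible,
\[
M\le(1-c\delta)M+C\ell_i(T).
\]
Let $t\to\infty$ and $T\downarrow T_i(V)$ to obtain the upper bound.

\emph{Step 2: the lower bound, for small $\delta$.} Let $Q$ be a cylinder with centre $x_0\in S_i$, starting time $t_0$ and duration $T$. Write $\ell=\ell_i(T)$ and $v=v(T)$. Suppose that $Y\le\varepsilon\ell$, where $\varepsilon\in(0,1]$ is a small constant to be chosen. We claim that
\begin{equation}\label{mass}
\M(Vy\one_Q)\ge c\,\ell v .
\end{equation}
We shall use the identity
\begin{equation}\label{duh}
G_{t_0}(Vy)=G_{t_0}e_i+P_{t_0}(y(t_0))-y .
\end{equation}
If $T>1+D^2$, then $Q=\Ob\times(t_0,t_0+T)$, $v=1$ and $\ell\asymp T$. Integrate \eqref{duh} over $\Omega$ at time $t_0+T$. By \eqref{int}, $C\M(Vy\one_Q)\ge c\ell-\varepsilon\ell|\Omega|$, which gives \eqref{mass} for small $\varepsilon$.

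If $T\le1+D^2$, choose a Lipschitz function $0\le\zeta\le1$ that equals $1$ for $|x-x_0|\le\sqrt T/2$, vanishes for $|x-x_0|\ge\sqrt T$, and has $|\nabla\zeta|\le2/\sqrt T$. All time integrals below are over $(t_0,t_0+T)$. Since $x_0\in S_i$ and $\Omega$ is Lipschitz, $\iint e_i\zeta^2\dd\omega\dd t\asymp\ell v$. Also $\overline b\le C/\sqrt T$. Testing the equation with $y\zeta^2$ and dropping the term containing $V$, we find
\[
\iint\zeta^2|\nabla y|^2\dd x\dd t\le C(Y^2v+Y\ell v)\le C\varepsilon\ell^2v .
\]
Testing with $\zeta^2$ and using the Cauchy--Schwarz inequality, we get
\[
\M(Vy\one_Q)\ge c\ell v-CYv-\frac C{\sqrt T}\iint\zeta|\nabla y|\dd x\dd t\ge(c-C\sqrt\varepsilon)\,\ell v .
\]
We now fix $\varepsilon$ so that \eqref{mass} holds in both cases.

Let $\sigma=Vy\one_Q/\ell$. Then $\sigma\le V\one_Q$ and $\M(\sigma)\ge c_1v$ with a constant $c_1\in(0,1]$. By \eqref{duh} and \eqref{int}, $G_0\sigma\le C$ on $Q$. After multiplying $\sigma$ by a number in $(0,1]$, we may assume $\M(\sigma)=c_1v\le1$. Lemma~\ref{energy} gives $\E(\sigma)\le C\M(\sigma)$. By \eqref{test}, $\cp(V;Q)\ge2\delta_1v$ for some $\delta_1=\delta_1(\Omega,\underline a,\overline a,\overline b)>0$.

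Therefore, if $\delta\le\delta_1$, every negligible cylinder centred in $S_i$ has $Y>\varepsilon\ell_i(T)$. This is the lower bound for such $\delta$.

\emph{Step 3: the threshold depends only on $\Omega$.} Let $\delta_0=\min\{\delta_1(\Omega,1,1,0),1/64\}$. Denote by $Y^\Delta$ the value of $Y$ for $A=I$, $\bm b=0$, and indicate the threshold by a superscript. For $\delta\le\delta_0$,
\[
\ell_i(T_i^\delta(V))\le CY^\Delta\le C\ell_i(T_i^{\delta_1}(V))\le CY .
\]
The first two inequalities are Steps 2 and 1 for the heat operator. The last is Step 2 for $\LL$.
\end{proof}

From now on $\delta\in(0,\delta_0]$ is fixed. We next relate $T_0(V_s)$ to the sums in Theorem~\ref{main}.

\begin{lemma}\label{slab}
Let $s\ne0$, and let $N\ge1$ be an integer.
\begin{enumerate}[(i)]
\item If $N>T_0(V_s)$, then $\Sigma_N(s)\ge\delta|s|$.
\item If $\Sigma_N(s)\ge|s|$, then $T_0(V_s)\le N+1+D^2$.
\end{enumerate}
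\end{lemma}

\begin{proof}
(i) A cylinder with starting time $k$ and duration $N$ is not negligible, and $v(N)=1$. Up to a null set, it is covered by $Z_k,\dots,Z_{k+N-1}$. The claim follows by subadditivity.

(ii) A cylinder $Q$ of duration greater than $N+1+D^2$ contains $N$ consecutive sets $Z_j$. For each of them choose $0\le\sigma_j\le V_s\one_{Z_j}$ with $\M(\sigma_j)-\E(\sigma_j)\ge\frac12\cp(V_s;Z_j)$. Then $\E(\sigma_j)\le\M(\sigma_j)$ and $\sum_j\M(\sigma_j)\ge\frac12$.

Let $\sigma$ be the sum over the even or over the odd indices, chosen so that $m=\M(\sigma)\ge\frac14$. Different summands are at least one time unit apart, and $K(x,t)\le2$ for $t\ge1$. Hence $\E(\sigma)\le m+m^2$. The weight $\sigma/(4m)$ thus has mass $\frac14$ and energy at most $\frac12$. By \eqref{test}, $\cp(V_s;Q)\ge\frac1{32}>\delta$.
\end{proof}

\subsection{Maximum estimates for nonlinear damping}

\begin{proposition}\label{nonlinear}
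Let $u$ be the solution of \eqref{sys}.
\begin{enumerate}[(i)]
\item Let $s,\varepsilon>0$ and $t\ge t_0$. If $(r_0+\varepsilon)Y_0(V_{\pm s})+r_1Y_1(V_{\pm s})\le s$ for both signs, then
\[
\|u(t)\|_\infty\le s+\max\{s,\ \|\phi\|_\infty-\varepsilon(t-t_0)\}.
\]
\item Let $s\ne0$, $r>0$, $t_0=0$, $\phi=0$ and $F=\operatorname{sgn}(s)\,re_i$. If $|u|\le|s|$ for all times, then $rY_i(V_s)\le2|s|$.
\end{enumerate}
\end{proposition}

\begin{proof}
The function $-u$ solves a system with damping $-g(x,t,-s)$, for which $V_s$ and $V_{-s}$ are interchanged. So it suffices to bound $u$ from above in (i), and to treat $s>0$ in (ii). Let $y_0,y_1$ correspond to $V=V_s$.

(i) Put $y=(r_0+\varepsilon)y_0+r_1y_1$, so that $0\le y\le s$. Let $k(\tau)=\max\{s,\|\phi\|_\infty-\varepsilon(\tau-t_0)\}$ and $w=k+y$. Since $w\ge s$, we have $g(w)\ge g(s)=sV_s\ge V_sy$. Hence
\[
\LL w+g(w)=(k'+r_0+\varepsilon)e_0+r_1e_1-V_sy+g(w)\ge r_0e_0+r_1e_1\ge F
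\]
on $(t_0,t)$. Also $w(t_0)\ge\phi$. Lemma~\ref{comp} gives $u\le w\le k+s$.

(ii) By comparison, $u\ge0$. Whenever $0\le u\le s$, we have
\begin{equation}\label{secant}
\LL(u+s)+V_s(u+s)=F+V_su+g(s)-g(u)\ge F .
\end{equation}
Lemma~\ref{comp}, applied to the linear equation, gives $ry_i\le u+s\le2s$.
\end{proof}

\section{ISS and EISS Estimates under Different Boundary Conditions}\label{S4}

\begin{proof}[Proof of Theorems~\ref{main} and~\ref{gain}]
We divide the proof into six steps.

\emph{Step 1: ISS implies \eqref{crit}.} Take $t_0=0$, $\phi=0$ and $F=\pm re_0$. Then \eqref{iss} gives $\|u(t)\|_q\le\gamma_0(r)$. For $t\le1$ we have $|u|\le r$. For $t\ge1$ we apply \eqref{short} from time $t-1$. Thus
\[
|u|\le\widetilde\gamma(r):=C(\gamma_0(r)+r),\qquad\widetilde\gamma\in\mathcal K_\infty .
\]
Given $s\ne0$, choose $r=\widetilde\gamma^{-1}(|s|)$. Proposition~\ref{nonlinear}(ii) and \eqref{two} give $T_0(V_s)\le C|s|/r$. By Lemma~\ref{slab}(i) with $N=\lfloor T_0(V_s)\rfloor+1$,
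\[
\mu(s)\ge\frac{\delta|s|}{1+T_0(V_s)}\ge\delta\Big(\frac1{|s|}+\frac C{\widetilde\gamma^{-1}(|s|)}\Big)^{-1}.
\]
This proves \eqref{crit}.

\emph{Step 2: \eqref{crit} implies \eqref{est} and ISS.} Rescaling $\sigma$ shows that
\begin{equation}\label{Cj}
\CC_j(s)=\sup\big\{\M(\sigma)-\E(\sigma)/|s|:\ 0\le\sigma\le|g(\cdot,\cdot,s)|\one_{Z_j}\big\}.
\end{equation}
So $\CC_j(s')\ge\CC_j(s)$ whenever $s'/s\ge1$. Let $0<m<\mu(s)$, and choose $N_0$ with $\Sigma_{N_0}(s)\ge mN_0$. For $s'/s\ge1$ and $N=N_0\lceil|s'|/(mN_0)\rceil$, superadditivity gives $\Sigma_N(s')\ge|s'|$. By Lemma~\ref{slab}(ii),
\[
T_0(V_{s'})\le N_0+1+D^2+|s'|/m .
\]
In view of \eqref{crit}, the positive nonincreasing function
\[
\varrho(s)=\sup_{|s'|\ge s}\frac{1+T_0(V_{s'})}{|s'|},\qquad s>0,
\]
is therefore finite, and it tends to $0$ as $s\to\infty$.

Since $T_1\le T_0$, we have $\ell_i(T_i)\le2(1+T_0)$. Hence $\chi_i(r)\le s$ whenever $2r\varrho(s)<1$. So the nondecreasing functions $\chi_i$ are finite and tend to $0$ at $0$. In particular, they have majorants in $\mathcal K$.

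Choose $\varepsilon\in\mathcal K$ with $\varepsilon(s)\le1/(3C_0\varrho(s))$ for $s>0$. Let $\beta(z,\tau)$ be the unique $s\ge0$ with $s+\tau\varepsilon(s)=z$. Then $\beta\in\mathcal{KL}$ and $\beta(z,\tau)\le z$. Take any
\[
s>\max\big\{\beta(\|\phi\|_\infty,t-t_0),\ \chi_0(3C_0r_0),\ \chi_1(3C_0r_1)\big\}.
\]
By \eqref{two}, each of $\varepsilon(s)Y_0(V_{\pm s})$, $r_0Y_0(V_{\pm s})$ and $r_1Y_1(V_{\pm s})$ is at most $s/3$. Also $\|\phi\|_\infty-\varepsilon(s)(t-t_0)\le s$. Proposition~\ref{nonlinear}(i) gives $\|u(t)\|_\infty\le2s$. This proves \eqref{est} with $C=3C_0$.

For ISS in $L^q$, use \eqref{short} on $[t_0,t_0+1]$, and use \eqref{est} with initial time $t_0+1$ afterwards. The contributions of $\phi$ and of the inputs to $u(t_0+1)$ are separated by $\beta(z+z',\tau)\le\beta(2z,\tau)+2z'$. This completes Theorem~\ref{main}(i) and Theorem~\ref{gain}(i).

\emph{Step 3: the lower bound for the gains.} Suppose that \eqref{iss} holds with $q=\infty$. Let $r>0$ and $|s|\ge\gamma_i(r)$. Proposition~\ref{nonlinear}(ii) and \eqref{two} give $r\ell_i(T_i(V_s))\le2C_0|s|$. So $s$ does not belong to the set defining $\chi_i(r/(3C_0))$. Hence $\chi_i(r/(3C_0))\le\gamma_i(r)$, which is Theorem~\ref{gain}(ii).

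\emph{Step 4: \eqref{ecrit} implies EISS.} Clearly \eqref{ecrit} implies \eqref{crit}. Replacing $N$ by a multiple, we have $\Sigma_N(s)\ge|s|$ for all $s\ne0$. By Lemma~\ref{slab}(ii), $T_0(V_s)$ is bounded in $s$. In Step 2 we may thus take $\varepsilon(s)=s/L$, and we have $\chi_i(3C_0r)\le Lr$, for some $L>0$. Then \eqref{est} gives
\[
\|u(t)\|_\infty\le2\max\Big\{\frac{\|\phi\|_\infty}{1+(t-t_0)/L},\ Lr_0,\ Lr_1\Big\}.
\]
Restarting this estimate at the times $t_0+3Lk$, $k=1,2,\dots$, we obtain
\[
\|u(t)\|_\infty\le4\cdot2^{-(t-t_0)/(3L)}\|\phi\|_\infty+4L(r_0+r_1).
\]
Together with \eqref{short}, this is EISS in $L^q$ with linear gains.

\emph{Step 5: EISS implies \eqref{ecrit}.} Let $s>0$, $F=0$ and $\phi\equiv s$, with $t_0\ge0$ arbitrary. Then $0\le u\le s$. By EISS and \eqref{short}, there is $L$, independent of $s$ and $t_0$, such that $u(t_0+L)\le s/2$. Let $\LL w+V_sw=0$ and $w(t_0)=1$. By \eqref{secant}, $2sw\le u+s$, so $w(t_0+L)\le3/4$.

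For $V=V_s$, comparison now gives $\|y_0(t_0+L)\|_\infty\le\frac34\|y_0(t_0)\|_\infty+L$. Since $y_0\le L$ on $[0,L]$, it follows that $Y_0(V_s)\le4L$. The case $s<0$ is symmetric. By \eqref{two}, $T_0(V_s)$ is bounded in $s$, and Lemma~\ref{slab}(i) gives \eqref{ecrit}. This completes Theorem~\ref{main}(ii).

\emph{Step 6: the mixed problem.} Let $y\ge0$ solve the Robin problem $\LL y+\one_\Gamma y=|F|$, $y(t_0)=|\phi|$. By \eqref{bounded}, this problem satisfies \eqref{ecrit} with $N=1$, so it is EISS with linear gains. The term $\one_\Gamma y$ disappears for test functions vanishing on $\Gamma$. Moreover, $g(r_1+y)\ge0\ge g(-r_1-y)$, and $|u|\le r_1$ on $\Gamma$. Lemma~\ref{comp} gives $|u|\le r_1+y$ on $(t_0,t)$. This proves Theorem~\ref{main}(iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
By \eqref{Cj}, $\mu\le\overline\mu$, which gives necessity. Conversely, let $s\ne0$, $\Lambda_s=1+\sup|g(\cdot,\cdot,s)|$ and $s'/s\ge1$. In the formula \eqref{Cj} for $\CC_j(s')$, take $\sigma=\vartheta|g(\cdot,\cdot,s)|\one_{Z_j}$ with $\vartheta=\min\{1,|s'|/(2C\Lambda_s)\}$, where $C$ is the constant in \eqref{bounded}. Then $\CC_j(s')\ge\M(\sigma)/2$, and so $\mu(s')\ge\vartheta\overline\mu(s)/2$. The choice $s'=s$ gives $\mu(s)>0$. For large $|s'|$ we have $\vartheta=1$, so $\overline\mu\to\infty$ implies $\mu\to\infty$.
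\end{proof}

\begin{remark}\label{rate}
Suppose that $V_s\ge\underline c\,e_0$ for all $s\ne0$, with $\underline c>0$, as in \cite{ZZ}. By comparison, $|u|$ is bounded by the solution of $\LL y+\underline c\,e_0y=|F|$, $y(t_0)=|\phi|$, whose kernel is $e^{-\underline c(t-\tau)}p$. Hence
\[
\|u(t)\|_q\le Ce^{-\underline c(t-t_0)}\|\phi\|_q+C\underline c^{-1}r_0+C(\underline c^{-1}+\underline c^{-1/2})r_1 .
\]
For the mixed problem one adds $Cr_1$, as in Step 6. Thus a bounded drift causes no loss in the rate $\underline c$.
\end{remark}

\section{Illustrative Examples}\label{S5}

In both examples, $A$ and $\bm b$ are arbitrary subject to \eqref{coef}, and $\psi=0$.

\subsection{A superlinear damping that vanishes periodically}

Let $h=|\sin t|^\alpha|u|^{m-1}u$ with $\alpha>0$ and $m>1$. Here $\asymp$ may also depend on $\alpha$ and $m$. Since $\overline\mu(s)\asymp|s|^m$, the system is ISS by Corollary~\ref{cor}. It is not EISS, because $\CC_j(s)\le|\Omega||s|^m$ violates \eqref{ecrit} as $s\to0$.

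For a cylinder $Q$, put $J=|s|^{m-1}\int_{t_0}^{t_0+T}|\sin t|^\alpha\dd t$. We have $\int_\Omega K(x-y,\theta)\dd y\le C$, so \eqref{test} applies to $\sigma=\min\{1,1/J\}V_s\one_Q$. This gives
\[
c\min\{1,J\}\le\cp(V_s;Q)/v(T)\le CJ,
\]
with constants depending only on $\Omega$. Take $\delta<c$. The infimum of $J$ over $t_0$ is comparable to $|s|^{m-1}\min\{T,T^{\alpha+1}\}$. Hence, for $i=0,1$,
\[
T_i(V_s)\asymp|s|^{1-m}\quad(|s|\le1),\qquad T_i(V_s)\asymp|s|^{-\frac{m-1}{\alpha+1}}\quad(|s|\ge1).
\]
By Theorem~\ref{gain}, both optimal sup-norm gains are of order $r^{1/m}$ for $r\le1$. For $r\ge1$, the in-domain and boundary gains are of the respective orders
\[
\chi_0(r)\asymp r^{\frac{\alpha+1}{\alpha+m}},\qquad\chi_1(r)\asymp r^{\frac{2\alpha+2}{2\alpha+m+1}} .
\]

\subsection{A linear damping on small balls}

Let $n\ge3$. For $j\le t<j+1$, let $h=\kappa_j\one_{B_j}(x)u$, where $\kappa_j\ge0$ and $B_j\subset\Omega$ is a ball of radius $\rho_j\le1$. We claim that
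\[
\CC_j(s)\asymp|s|\min\{\kappa_j\rho_j^n,\ \rho_j^{n-2}\}.
\]
For the lower bound, use \eqref{test} with $\sigma=\min\{\kappa_j,\rho_j^{-2}\}\one_{B_j\times(j,j+1)}$, noting that $\int_0^1K(x,\theta)\dd\theta\le1+C|x|^{2-n}$. For the upper bound, the capacity is at most the mass $C\kappa_j\rho_j^n$. In addition, $B_j\times(j,j+1)$ is covered up to a null set by $\lceil\rho_j^{-2}\rceil$ cylinders of duration $\rho_j^2$. By Lemma~\ref{absorb}, each has capacity at most $C\rho_j^n$.

By Theorem~\ref{main}, ISS and EISS are both equivalent to
\[
\inf_k\sum_{j=k}^{k+N-1}\min\{\kappa_j\rho_j^n,\ \rho_j^{n-2}\}>0\quad\text{for some }N .
\]
If $\rho_j\to0$, the system is not ISS, however large the $\kappa_j$ are. Yet $\kappa_j=\rho_j^{-n}$ gives $\overline\mu(s)\asymp|s|$. So the boundedness assumption in Corollary~\ref{cor} cannot be dropped, and the capacity in Theorem~\ref{main} cannot be replaced by the mass.

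\section{Concluding Remarks}\label{S6}

For parabolic equations satisfying \eqref{ass}, ISS and EISS under Robin or Neumann conditions are decided by the capacity of the damping on sliding time windows. The same capacity, taken over all scales, determines both sup-norm gains up to constants. The diffusion and the drift influence only these constants. The proofs use the monotonicity of the damping and the uniform bounds \eqref{coef} in an essential way. We make no claim for destabilizing reactions or for drifts that grow without bound in time.

\section{Appendix: Gaussian Bounds}

Bounds of the following type go back to Aronson \cite{Aro}; see Daners \cite{Dan} for upper bounds under boundary conditions. We derive the version needed here by standard arguments.

\begin{theorem}\label{gauss}
Under \eqref{coef}, there is a continuous function $p(x,t;y,\tau)$, defined for $x,y\in\Ob$ and $t>\tau\ge0$, that satisfies \eqref{G}. For bounded $\phi$ and $\sigma$, the solution of $\LL u=\sigma$, $u(t_0)=\phi$, is $P_{t_0}\phi+G_{t_0}\sigma$. The first term is continuous on $\Ob\times(t_0,\infty)$, and the second on $\Ob\times[t_0,\infty)$.
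\end{theorem}

\begin{proof}
We use the following results of Aronson and Serrin \cite{AS}. Let $u$ be a weak solution of $u_t=\dv(A\nabla u+\bm b_1u)+\bm b_2\cdot\nabla u$ in $U=B_{2\rho}\times(t-4\rho^2,t]$, where $\rho\le1$, $A$ is uniformly elliptic, and all coefficients are bounded and measurable. Then $u$ satisfies interior H\"older estimates, and
\begin{equation}\label{AS}
\sup_{B_\rho}|u(\cdot,t)|\le C\rho^{-\frac{n+2}2}\|u\|_{L^2(U)},\qquad
\sup_{B_\rho}u(\cdot,t-\rho^2)\le C\inf_{B_\rho}u(\cdot,t)\ \text{ if }u\ge0 .
\end{equation}
The constants depend only on $n$ and the coefficient bounds.

Near a boundary point, flatten $\partial\Omega$ by a bi-Lipschitz map $(x',x_n)\mapsto(x',x_n-\varphi(x'))$, which has Jacobian $1$, and reflect evenly. A solution of $\LL u=0$ becomes an interior solution of an equation of the above type. After time reversal, the same is true for solutions of the adjoint equation $-z_\tau=\dv(A^{\mathsf T}\nabla z+\bm bz)$ with zero total flux. So the H\"older estimates and \eqref{AS} hold up to $\partial\Omega$ for both equations, on all scales below one that depends on $\Omega$.

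Consequently, the solution operator maps $L^2(\Omega)$ boundedly into $C(\Ob)$ and has a kernel $p$, which is nonnegative by Lemma~\ref{comp}. By the evolution property, $p$ solves the equation in $(x,t)$ and the adjoint equation in $(y,\tau)$. The H\"older estimates make it jointly continuous. Also $\int_\Omega p\dd y=1$.

\emph{Upper bound.} Let $\theta=t-\tau\le1$ and, following Davies \cite{Dav}, put $W(x)=e^{\xi\cdot x}$. Testing $\LL u=0$ with $W^2u$ gives $\|Wu(t)\|_2\le e^{C(1+|\xi|^2)\theta}\|Wu(\tau)\|_2$. The first estimate in \eqref{AS}, with $\rho\asymp\sqrt\theta$, then gives
\[
\|Wu(t)\|_\infty\le C\theta^{-n/4}e^{C|\xi|^2\theta}\|Wu(\tau)\|_2 .
\]
The same argument applies to the adjoint equation, and by duality it gives this bound from $L^1$ to $L^2$. Composing the two bounds over the halves of $(\tau,t)$, we get $p\le C\theta^{-n/2}e^{C|\xi|^2\theta-\xi\cdot(x-y)}$. It remains to minimize over $\xi$.

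\emph{Lower bound.} Again let $\theta\le1$. By the upper bound and $\int_\Omega p\dd y=1$, there is $y'$ with $|y'-x|\le C\sqrt\theta$ and $p(x,t;y',\tau+\theta/2)\ge c\theta^{-n/2}$. Since $\Omega$ is connected and Lipschitz, a path in $\Ob$ of length at most $C|y-y'|$ joins $y'$ to $y$. Divide the path and the interval $(\tau,\tau+\theta/2)$ into $\lceil C(1+|y-y'|^2/\theta)\rceil$ equal parts. Applying the adjoint Harnack inequality at each step gives the lower bound.

For $\theta>1$, $p(x,t;y,\tau)$ is an average of $p(\cdot,\tau+1;y,\tau)$, so it lies between $c$ and $C$. As $\Omega$ is bounded, this completes \eqref{G}.

\emph{Representation.} For bounded $\zeta$, the adjoint solution with $z(t)=\zeta$ is $z(y,\tau)=\int_\Omega p(x,t;y,\tau)\zeta(x)\dd x$. It is continuous on $\Ob$ for $\tau<t$, so this formula also gives its trace. Pairing $z$ with the variational solution of $\LL u=\sigma$ gives
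\[
\int_\Omega u(t)\zeta\dd x=\int_\Omega\phi\,z(t_0)\dd x+\int_{t_0}^t\!\int_{\Ob}\sigma z\dd\omega\dd\tau ,
\]
which is the stated formula. Boundedness and continuity follow from the continuity of $p$ and the bound $\int p\dd\omega(y)\le C(1+\theta^{-1/2})$.
\end{proof}

\end{document}
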